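\documentclass[12pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathfrak{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\posterior}{\operatorname{posterior}}

\title{Transformer Updates as Bayesian Posteriors:\\
A Short Proof by Restriction of Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang showed that a transformer's update kernel equals the Bayesian posterior
almost everywhere whenever it satisfies the Bayes joint law. That proof quotes
the existence and uniqueness of disintegrations, and the usual proof of
uniqueness quotes in turn the $\pi$--$\lambda$ theorem. We give a two-step
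proof from the definitions that needs none of these results. It rests on one
observation: if a family of sets is closed under intersection, then the sets
to which one can restrict any two finite measures without spoiling their
agreement on that family form a $\sigma$-algebra containing it. The proof
covers semantic transformers, transformer blocks, and stacks of any depth,
with any countably generated latent space. We also recover the Bayes density
formula and its normalization.
\end{abstract}

\noindent\textbf{Area of research:} Bayesian Inference, Measure Theory,
Transformer Theory.

\section{Introduction}

A transformer~\cite{vaswani} can be modeled as a chain of Markov kernels
leading from a latent parameter to an output. Yang~\cite{yang} adds a prior and
an update kernel running in the opposite direction. The main result of that
paper (Theorem~3.2, specialized to blocks and stacks in Theorems~3.6 and~3.9)
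is that an update which reproduces the joint law of parameter and output is the
posterior almost everywhere.

The content of this result is the classical essential uniqueness of conditional
distributions, which \cite{yang} invokes without proof. Its difficulty is an
exchange of quantifiers. For each event, the update and the posterior clearly
agree outside a null set, but one null set must serve for all events. The
standard proof treats countably many events first and reaches the others by the
$\pi$--$\lambda$ theorem or the monotone class theorem. Our proof has three
features.

First, it replaces that extension theorem by three one-line checks. The events
on which two given measures agree need not form a $\sigma$-algebra, which is
why $\lambda$-systems are normally introduced. We consider instead the events
whose restriction preserves agreement for \emph{every} pair of measures. These
are closed under intersection because one can restrict twice.

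Second, it uses no disintegration theorem. Once corrected on a null set, the
update itself shows that a posterior exists.

Third, the same uniqueness statement, applied once in each direction, gives the
density formula from the ordinary Radon--Nikodym theorem.

The first feature is the simplification we claim over earlier proofs. The other
two are economies assembled from known ideas.

Section~2 fixes the definitions and Section~3 contains the proofs. Section~4
records what is assumed, and Section~5 compares the argument with its
predecessors.

\section{Mathematical Framework}

\subsection{Probability Kernels and Bayesian Inference}

A \emph{kernel} $u$ from a measurable space $\X$ to a measurable space $\Theta$
is a family of measures $(u_x)_{x\in\X}$ on $\Theta$ such that
$x\mapsto u_x(A)$ is measurable for each measurable $A$. It is \emph{Markov} if
$u_x(\Theta)=1$ for all $x$, and \emph{finite} if $\sup_x u_x(\Theta)<\infty$.
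The restriction of a measure $\mu$ to $A$ is $\mu|_A:=\mu(\,\cdot\cap A)$.

A space is \emph{countably generated} if countably many sets generate its
$\sigma$-algebra. The standard Borel spaces of \cite{yang} have this property,
since a Polish topology has a countable base.

\begin{definition}[Bayesian Transformer]\label{def:bayesian}
A \emph{Bayesian transformer} consists of a nonempty countably generated space
$\Theta$, a measurable space $\X$, a finite measure $\pi$ on $\Theta$ (the
prior), and a finite kernel $\ell$ from $\Theta$ to $\X$ (the likelihood). Its
\emph{observation law} is the finite measure
$m(B):=\int_\Theta\ell_\theta(B)\,d\pi(\theta)$. A \emph{posterior} is a Markov
kernel $p$ from $\X$ to $\Theta$ such that
\begin{equation}\label{eq:posterior}
\int_B p_x(A)\,dm(x)=\int_A\ell_\theta(B)\,d\pi(\theta)
\qquad\text{for all measurable }A\subseteq\Theta,\ B\subseteq\X.
\end{equation}
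\end{definition}

This is the usual definition of a conditional distribution of the parameter
given the observation. The symbol $\posterior(\ell,\pi)$ in \cite{yang} denotes
one choice of such a kernel. Our results hold for every choice.

\subsection{Semantic Transformers}

\begin{definition}[Semantic Transformer]\label{def:semantic}
A \emph{semantic transformer} is a Bayesian transformer together with a kernel
$u$ from $\X$ to $\Theta$ (the update). It has \emph{Bayes joint semantics} if
\begin{equation}\label{eq:joint}
\int_B u_x(A)\,dm(x)=\int_A\ell_\theta(B)\,d\pi(\theta)
\qquad\text{for all measurable }A\subseteq\Theta,\ B\subseteq\X.
\end{equation}
\end{definition}

In \cite{yang} the condition is the equality of measures
$m\otimes u=(\pi\otimes\ell).\operatorname{map}\operatorname{swap}$ on
$\X\times\Theta$. Evaluating it on $B\times A$ gives \eqref{eq:joint}, which is
all we use.

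\subsection{Transformer Blocks and Multilayer Architectures}

\begin{definition}[Block and Stack]\label{def:architectures}
A \emph{transformer block} is a semantic transformer in which $\ell_\theta$ is
the law of the output $x$ of successive draws from five Markov kernels:
\begin{gather*}
z\sim\operatorname{input}(\theta),\qquad
s\sim\operatorname{qkv}(z),\qquad
a\sim\operatorname{attention}(z,s),\\
h\sim\operatorname{residualMLP}(z,s,a),\qquad
x\sim\operatorname{readout}(h).
\end{gather*}
A \emph{multilayer transformer} of depth $d\ge0$ is a semantic transformer
whose likelihood is a composition of Markov kernels
$\operatorname{readout}\circ L_d\circ\dots\circ L_1\circ\operatorname{emb}$.
\end{definition}

\section{Core Theorems}

\subsection{Kernel Level: The Joint Law Determines the Kernel}

\begin{theorem}[Kernel Uniqueness]\label{thm:unique}
Let $\Theta$ be countably generated, let $m$ be a measure on a measurable space
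$\X$, and let $u,p$ be kernels from $\X$ to $\Theta$ with
\[
\int_B u_x(A)\,dm(x)=\int_B p_x(A)\,dm(x)<\infty
\qquad\text{for all measurable }A,B.
\]
Then the measures $u_x$ and $p_x$ are equal for $m$-almost every $x$.
\end{theorem}

\begin{proof}
Let $\C$ consist of $\Theta$ and all finite intersections from a countable
generating family. Write $\mu\approx\nu$ if $\mu$ and $\nu$ are finite measures
on $\Theta$ that agree on $\C$.

\emph{Step 1: $u_x\approx p_x$ for almost every $x$.} Discard the null set
where $u_x$ or $p_x$ has infinite mass. For $C\in\C$, the function
$x\mapsto u_x(C)-p_x(C)$ integrates to zero over the set where it is positive
and over the set where it is negative. So it vanishes almost everywhere, and
there are only countably many $C$.

\emph{Step 2: $\mu\approx\nu$ implies $\mu=\nu$.} Call a measurable set $A$
\emph{stable} if
\[
\mu\approx\nu\ \Longrightarrow\ \mu|_A\approx\nu|_A
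\qquad\text{for all }\mu,\nu.
\]
\begin{itemize}[leftmargin=*]
\item Members of $\C$ are stable, because $\C$ is closed under intersection.
\item If $A$ is stable, so is $A^c$, because $\mu|_{A^c}=\mu-\mu|_A$.
\item If $A_1,A_2,\dots$ are stable, so is $\bigcap_n A_n$: restrict $n$ times
to get
\[
\mu(C\cap A_1\cap\dots\cap A_n)=\nu(C\cap A_1\cap\dots\cap A_n)
\qquad(C\in\C),
\]
and let $n\to\infty$.
\end{itemize}
The stable sets thus form a $\sigma$-algebra containing $\C$, so every
measurable $A$ is stable. Since $\Theta\in\C$, the relation $\mu\approx\nu$
gives $\mu(A)=\mu|_A(\Theta)=\nu|_A(\Theta)=\nu(A)$.
\end{proof}

\subsection{Semantic Level: Update Equals Posterior}

We can now prove the main theorem, Theorem~3.2 of \cite{yang}.

\begin{theorem}[The Update Is the Posterior]\label{thm:main}
Suppose a semantic transformer has Bayes joint semantics. Then every posterior
$p$ satisfies
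\[
u_x=p_x\qquad\text{for $m$-almost every }x.
\]
Moreover, $u_x(\Theta)=1$ almost everywhere, and a posterior exists.
\end{theorem}

\begin{proof}
Equations \eqref{eq:posterior} and \eqref{eq:joint} have the same finite
right-hand side, so Theorem~\ref{thm:unique} gives the first claim.

With $A=\Theta$, equation \eqref{eq:joint} says that $u_x(\Theta)-1$ integrates
to zero over every $B$. As in Step~1, it vanishes outside a measurable null
set. Replacing $u_x$ on that set by a fixed point mass gives a Markov kernel
satisfying \eqref{eq:posterior}.
\end{proof}

\subsection{Block Level: Complete Bayes Process}

\begin{corollary}[Blocks]\label{cor:block}
The update of a transformer block with Bayes joint semantics equals its
posterior almost everywhere.
\end{corollary}

\begin{proof}
A block is a semantic transformer, so Theorem~\ref{thm:main} applies.
\end{proof}

The density formula integrates $d\ell_\theta/dm$ over $\theta$, so the
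derivatives must be chosen measurably in $\theta$. By a \emph{likelihood
density} we mean a jointly measurable $f:\X\times\Theta\to[0,\infty]$ such that
$f(\cdot,\theta)$ is a density of $\ell_\theta$ with respect to $m$ for
$\pi$-almost every $\theta$.

For this formula alone we use two textbook results on finite
measures~\cite{folland}. \emph{Tonelli's theorem} says that a nonnegative
jointly measurable function has measurable partial integrals, and that both
iterated integrals equal its integral against the product measure. The
\emph{Radon--Nikodym theorem} says that if $\mu\ll\nu$, then $\mu$ has a
nonnegative measurable density with respect to $\nu$.

\begin{theorem}[Bayes Formula and Normalization]\label{thm:formula}
Suppose a block, or any semantic transformer, has Bayes joint semantics. If
$\X$ is countably generated and $\ell_\theta\ll m$ for $\pi$-almost every
$\theta$, then a likelihood density exists. For each likelihood density $f$ and
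$m$-almost every $x$,
\[
u_x(A)=\int_A f(x,\theta)\,d\pi(\theta)\quad\text{for all measurable }A,
\qquad
\int_\Theta f(x,\theta)\,d\pi(\theta)=1.
\]
\end{theorem}

\begin{proof}
The joint law is the finite measure
$J(E)=\int\ell_\theta(E^\theta)\,d\pi(\theta)$, where
$E^\theta=\{x:(x,\theta)\in E\}$. If $(m\times\pi)(E)=0$, then for almost every
$\theta$ we have $m(E^\theta)=0$ and hence $\ell_\theta(E^\theta)=0$. Thus
$J\ll m\times\pi$. Its density $f$ satisfies
\begin{equation}\label{eq:density}
\int_A\ell_\theta(B)\,d\pi(\theta)
=\int_A\Bigl(\int_B f\,dm\Bigr)d\pi
=\int_B\Bigl(\int_A f\,d\pi\Bigr)dm .
\end{equation}
By the first equality and Theorem~\ref{thm:unique}, with the two spaces
exchanged, $f$ is a likelihood density.

Conversely, every likelihood density satisfies \eqref{eq:density}. By
\eqref{eq:joint} and Theorem~\ref{thm:unique}, $u_x$ is then the measure
$A\mapsto\int_A f(x,\theta)\,d\pi(\theta)$ for almost every $x$. Its mass is
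$1$ almost everywhere by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Multilayer Level: Stacks of Any Depth}

\begin{corollary}[Stacks]\label{cor:stack}
At every finite depth, the update of a multilayer transformer with Bayes joint
semantics equals its posterior almost everywhere.
\end{corollary}

\begin{proof}
This is Theorem~\ref{thm:main} for the composite likelihood of
Definition~\ref{def:architectures}.
\end{proof}

\section{Scope, Assumptions, and Limitations}

\subsection{What the Argument Proves}

Theorem~\ref{thm:main} and Corollaries~\ref{cor:block} and~\ref{cor:stack}
contain Theorems~3.2, 3.6 and~3.9 of \cite{yang}. In each case the conclusion
is equality of measures outside a single null set. Theorem~\ref{thm:formula}
contains Theorems~3.7 and~3.8 of \cite{yang}.

Beyond the definitions and linearity of the integral, the proof of the main
theorem uses four facts. An integrable function is finite almost everywhere. A
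nonnegative function with integral zero vanishes almost everywhere. A countable
union of null sets is null. A finite measure is continuous along decreasing
sequences of sets.

\subsection{Explicit Assumptions}

Our assumptions are implied by those of \cite{yang}. The main theorem needs no
topology on $\Theta$, no condition on $\X$, and no finiteness assumption on
$u$.

A familiar example shows that countable generation cannot be dropped from
Theorem~\ref{thm:unique}. Let $m$ be Lebesgue measure on $\X=[0,1]$, and give
$\Theta=[0,1]$ the $\sigma$-algebra of countable and co-countable sets. Put
$u_x=\delta_x$ and $p_x(A)=m(A)$. For each measurable $A$ we have
$u_x(A)=p_x(A)$ for all but countably many $x$, so the integrals agree. Yet
$u_x(\{x\})=1$ and $p_x(\{x\})=0$ for every $x$.

\subsection{Scope Boundaries}

We neither use nor reprove the existence of a posterior when no update
satisfying \eqref{eq:joint} is given (Theorem~3.1 of \cite{yang}). The
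normalization of softmax also plays no part in the main theorem.

The theorem is conditional. A kernel that equals a posterior almost everywhere
satisfies \eqref{eq:joint}, so the hypothesis is equivalent to the conclusion.
Nothing here shows that a particular network computes such a kernel.

\section{Discussion}

\subsection{Summary of Results}

All levels of the hierarchy follow from Theorem~\ref{thm:unique}. Step~1 of its
proof is the standard one, and the saving is in Step~2.
Table~\ref{tab:compare} lists what each method requires for that step when it
is written out in full.

\begin{table}[ht]
\centering
\small
\caption{Passing from Countably Many Events to All Events}
\label{tab:compare}
\begin{tabular}{@{}p{3cm}p{12cm}@{}}
\toprule
\textbf{Method} & \textbf{What must be proved}\\
\midrule
$\pi$--$\lambda$ theorem &
The sets of agreement form a $\lambda$-system. The smallest $\lambda$-system
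containing $\C$ is closed under intersection, by two successive minimality
arguments with auxiliary $\lambda$-systems. A $\lambda$-system closed under
intersection is a $\sigma$-algebra. (The monotone class proof is
parallel.)\\[4pt]
Approximation &
The generators lie in a countable algebra. The sets approximable from that
algebra in the pseudometric $(\mu+\nu)(A\mathbin{\triangle}A')$ form a
$\sigma$-algebra, by truncating unions and summing errors. Both measures are
continuous in this pseudometric.\\[4pt]
Restriction (here) &
The stable sets form a $\sigma$-algebra containing $\C$.\\
\bottomrule
\end{tabular}
\end{table}

The restriction argument has one auxiliary class of sets, one appeal to
minimality, and no estimates. The comparison is between complete arguments: one
can always shorten the page by citing uniqueness of measures, but that citation
is the whole of Step~2.

\subsection{Relationship to Existing Work}

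The transformer framework and the statements about it are due to
Yang~\cite{yang}. Theorem~\ref{thm:unique} is classical, and Chang and
Pollard~\cite{chang} give background on disintegrations. The simplest earlier
proof we know is Step~1 followed by uniqueness of measures; a recent instance
is Sakthivadivel~\cite[Theorem~2.3]{sakthivadivel}. The $\pi$--$\lambda$ proof
of uniqueness of measures is written out by van
Neerven~\cite[Lemmas~E.4 and~E.5]{neerven}. The approximation theorem is in
Halmos~\cite[\S13]{halmos}, and Kemp~\cite{kemp}, following Driver, derives
uniqueness by a pseudometric argument of this kind.

Step~2 has two relatives. The Sierpi\'nski--Dynkin proof of the
$\pi$--$\lambda$ theorem also tests a set by intersecting it with members of
$\C$. De Branges's proof of the Stone--Weierstrass theorem~\cite{debranges}
uses the fact that the measures annihilating an algebra are preserved under
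multiplication by its elements. Step~2 takes all sets whose indicators have the
corresponding preservation property, and so obtains closure under intersection
by composition. We have not seen uniqueness proved in this form, although so
elementary an argument may have been noticed before.

Differentiating the joint law against the product of its marginals, as in
Theorem~\ref{thm:formula}, is a known route to Bayes' formula; see
Kujala~\cite{kujala}. Degenne~\cite{degenne} describes the Mathlib development
whose kernel notation appears in \cite{yang}. It includes the disintegration
and Radon--Nikodym theorems for kernels, which we avoid, and the observation
that a disintegrating kernel is almost everywhere Markov, which we reprove in
Theorem~\ref{thm:main}.

\subsection{Open Problems}

The questions raised in \cite{yang} about concrete networks are unaffected. In
particular, our argument does not identify parameterizations or training
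procedures under which \eqref{eq:joint} holds.

\section{Conclusion}

The joint law forces the update and the posterior to agree on a countable
family of events outside one null set. Such agreement survives restriction to
any measurable set, and comparing total masses shows that the two measures are
equal. This proves Yang's theorem for semantic transformers, blocks, and stacks
from the elementary properties of measures and integrals.

\end{document}
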